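\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\ramp}{ramp}

\title{Optimal list sizes for realizable and agnostic list replicability}
\author{Claude}
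\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The list replicability number of a class of $M$ binary concepts on $N$ points was recently bounded by $O(\log^2M\log N)$, and then by $O(\log M\log N)$. Both results assume realizable data. We remove this assumption: lists of size $O(\alpha^{-2}\log M\log N)$ suffice to achieve loss $(1+\alpha)\opt+\eps$ under every distribution, however small $\eps$ is. More precisely, we determine the worst-case list size up to a constant factor for all $M$, $N$ and $0<\alpha\le1$. In the realizable case it is $\Theta\bigl(\log\frac{2M}{\log N}\log\frac{2N}{\log M}\bigr)$ whenever $\log M\le N\le2^M$. We also show that $\log M$ can be replaced by the Littlestone dimension. The proof combines Morse theory with the Freudenthal suspension theorem.
\end{abstract}

\section{Introduction}

A learner is \emph{list replicable} if each data distribution has a short list of accurate hypotheses that contains the learner's output with high probability~\cite{CMY,DPVV}. The \emph{list replicability number} $\LR(\cC)$ is the least list size that works at every accuracy for the distributions realizable by $\cC$. Throughout, $\cC\subseteq\{-1,1\}^X$ has $M\ge2$ concepts on $N=|X|\ge2$ points, and $\log$ has base $2$.

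Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHHLTsign} conjectured that $\LR(\cC)=O(\log M\log N)$. Zhang~\cite{Zfirst} announced the bound $O(\log^2M\log N)$, and a short proof of it is the main theorem of~\cite{BHHLTpoly}. Zhang~\cite{Zsharp} then proved the conjecture in the form $\LR(\cC)\le805\ln(2M)\ln(2N)$. He also gave matching lower bounds for $M=N$ and for families in which $\log M$ is a fixed power of $\log N$.

These theorems say nothing about distributions with mislabeled points. Let $\opt(\mu)$ be the least loss of a concept under $\mu$. Write $\LR_\alpha(\cC)$ for the least list size with which loss $(1+\alpha)\opt(\mu)+\eps$ can be achieved for \emph{all} distributions $\mu$ and every $\eps>0$ (Definition~\ref{def:lr}). Thus $\LR(\cC)\le\LR_\alpha(\cC)$. Agnostic list replicability was studied in~\cite{CCMY,BGHH,HM}, mainly to decide which classes admit it. We find the worst-case order of both $\LR$ and $\LR_\alpha$ for all values of the parameters. It is
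\[
\Lambda(M,N,\alpha)\coloneqq\max\Bigl\{k\in[1,\min(M,N)]:\ \alpha^2k\le\log\frac{2M}{k}\,\log\frac{2N}{k}\Bigr\},
\]
where $k$ ranges over real numbers.

\begin{theorem}[Main theorem]\label{thm:main}
For some absolute constant $K$, the following hold for all $M,N\ge2$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] Every class $\cC$ of $M$ concepts on $N$ points satisfies
\[
\LR(\cC)\le\LR_\alpha(\cC)\le K\Lambda(M,N,\alpha)\le\frac{4K\log M\log N}{\alpha^2}.
\]
\item[(ii)] Some class $\cC$ of at most $M$ concepts on at most $N$ points has $\LR_\alpha(\cC)\ge\Lambda(M,N,\alpha)/K$. For $\alpha=1$, it also has $\LR(\cC)\ge\Lambda(M,N,1)/K$.
\end{enumerate}
\end{theorem}

Once duplicate points are removed, every class has $\log M\le N\le2^M$. In this range the theorem shows that the largest list replicability number is
\begin{equation}\label{eq:explicit}
\Theta\Bigl(\log\frac{2M}{\log N}\,\log\frac{2N}{\log M}\Bigr).
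\end{equation}
Zhang's bound therefore has the right order when $\log M$ and $\log N$ are polynomially related, but not near either end of the range. For example, if $\log N\approx M/\log M$, the earlier bounds give $O(M)$, whereas the true order is $M\log\log M/\log M$. If $\log M\approx N/\log N$, the true order is $N\log\log N/\log N$. This also improves on the separate estimate $O((N^2\log M)^{1/3})$ of~\cite{Zsharp}.

The proof gives two further strengthenings. The first replaces $\log M$ by the Littlestone dimension, which is never larger.

\begin{theorem}\label{thm:ldim}
If $\cC$ has Littlestone dimension $d$ and $0<\alpha\le1$, then
\[
\LR_\alpha(\cC)=O\Bigl(\frac{d}{\alpha^2}\log\Bigl(2+\frac{\alpha^2N}{d}\Bigr)\Bigr).
\]
In particular, $\LR(\cC)=O(d\log(2N/d))$.
\end{theorem}

By~\eqref{eq:explicit} with $M=2^d$, the last bound is optimal for $2\log\log N\le d\le N$. The second strengthening allows an additive error $\alpha$. In return, the learner is proper and the loss function is arbitrary.

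\begin{theorem}\label{thm:proper}
Let $\ell\colon[M]\times[N]\to[0,1]$ and $0<\alpha\le1$. The simplex of distributions $\mu$ on $[N]$ has a finite closed cover of multiplicity $O(\Lambda(M,N,\alpha))$ such that, on each member, a single index $i\in[M]$ satisfies
\[
\E_{j\sim\mu}\ell(i,j)\le\min_{i'}\E_{j\sim\mu}\ell(i',j)+\alpha.
\]
\end{theorem}

As in~\cite{BHHLTpoly,Zsharp}, only the list size is controlled. We obtain no explicit bound on sample size or running time, and our constants are much larger than Zhang's.

Several ideas come from earlier work. The count of Hessian directions on a smoothed $\ell_1$ sphere is due to Frick, Hosseini, Myzelev, Narnapatti and Vasileuski~\cite{FHMNV}, who used it to bound the $\Z_2$-index. Zhang~\cite{Zsharp} used such a count to find highly connected regions outside a concept class, and converted them into covers by a weighted construction of carriers. He also related $\LR(\cC)$ to covers of $\conv\cC$ that separate opposite faces of the cube. We refine the count and replace the carrier construction by a dimension-halving argument. This approximates every coordinate of every point of $\conv\cC$, which is what the agnostic setting needs. Desuspending a stable solution of an intersection problem is a known technique in topology; see Klein and Williams~\cite{KW}. Our lower bound starts from Hanner polytopes, as do those of~\cite{FLM,FHMNV,Zsharp}.

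\paragraph{AI methodology.} This note, including its proofs, was produced by an AI system. It uses no computer calculations and does not rely on the upper bounds of~\cite{Zfirst,BHHLTpoly,Zsharp}.

\paragraph{Paper organization.} Section~\ref{sec:prelims} contains the definitions and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:models} constructs low-dimensional models of convex hulls. Section~\ref{sec:proof} derives the upper bounds from these models and proves the lower bound.

\subsection{Preliminaries}\label{sec:prelims}

Let $\Delta$ be the simplex of distributions on $X\times\{-1,1\}$. For $\mu\in\Delta$ and $f\colon X\to[-1,1]$, put
\[
\loss_\mu(f)\coloneqq\tfrac12\E_{(x,y)\sim\mu}|f(x)-y|=\tfrac12\E_{(x,y)\sim\mu}\bigl(1-yf(x)\bigr),
\qquad
\opt(\mu)\coloneqq\min_{c\in\cC}\loss_\mu(c).
\]
The realizable distributions form the set $\Delta_\cC=\{\mu:\opt(\mu)=0\}$. We identify $\R^X$ with $\R^N$ and set $\sign(0)=1$. All maps are continuous, and a \emph{polyhedron} is the underlying space of a finite simplicial complex.

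\paragraph{Topological method.} Following~\cite{CMY,BHHLTpoly}, we define list sizes through covers. A cover has \emph{multiplicity} at most $L$ if no point lies in more than $L$ of its members.

\begin{definition}\label{def:lr}
For $\alpha,\eps>0$, let $\LR_\alpha(\cC,\eps)$ be the least multiplicity of a finite closed cover $\{R_a\}$ of $\Delta$ that admits hypotheses $h_a\in\{-1,1\}^X$ with
\[
\loss_\mu(h_a)\le(1+\alpha)\opt(\mu)+\eps\qquad\text{for all }\mu\in R_a.
\]
Set $\LR_\alpha(\cC)\coloneqq\sup_{\eps>0}\LR_\alpha(\cC,\eps)$. The number $\LR(\cC)$ is defined in the same way with $\Delta_\cC$ in place of $\Delta$.
\end{definition}

A cover of multiplicity $L$ yields a learner: output the label of the first member that contains the empirical distribution. By compactness, every sufficiently small ball meets at most $L$ members. So, given enough samples, the output lies with high probability in a list of size $L$ that depends only on $\mu$, at the cost of an arbitrarily small increase in $\eps$.

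We obtain covers from the following standard fact.

\begin{lemma}\label{lem:fibers}
Let $U_1,\dots,U_m$ be open subsets of a compact space $Y$, and let $\pi$ map $Y$ to a polyhedron $P$ of dimension $n$. If every fiber of $\pi$ lies in some $U_i$, then $Y$ has a finite closed cover of multiplicity at most $n+1$ in which every member lies in some $U_i$.
\end{lemma}

\begin{proof}
The sets $P\setminus\pi(Y\setminus U_i)$ form an open cover of $P$. Since $P$ has covering dimension $n$, this cover has a finite closed refinement of multiplicity at most $n+1$. Pull it back along $\pi$.
\end{proof}

\subsection{Overview of the proof}\label{sec:overview}

Say that a convex polytope $Q\subseteq\R^N$ has an \emph{$(n,\delta)$-model} if there are a polyhedron $P$ of dimension at most $n$ and maps
\[
Q\xrightarrow{\;\pi\;}P\xrightarrow{\;R\;}Q
\qquad\text{with}\qquad
\norm{R(\pi(f))-f}_\infty\le\delta\quad\text{for all }f\in Q.
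\]
This is a form of the Alexandrov width. An $(n,\alpha/4)$-model of $\conv\cC$ gives $\LR_\alpha(\cC)\le n+O(1/\alpha)$, so the task is to build models. We do this in three steps.

\begin{itemize}
\item \textbf{Smoothing.} We approximate the support function of $Q$ within $\eta$ by a convex function whose Hessian, apart from a term of rank $k$, has diagonal at most $A/\eta$. Here $A$ is $O(\log(2M/k))$, or $O(d)$ for Littlestone dimension $d$.
\item \textbf{Pushing a polyhedron off $Q$.} Morse theory shows that every polyhedron of codimension $6k$ can be moved off $Q$ by a displacement of order $\rho_k=\sqrt{A\log(2N/k)/k}$.
\item \textbf{Halving the dimension.} We apply this to the dual skeleton of a grid. We would prefer to move $Q$ off the dual skeleton, since its complement retracts to a skeleton of dimension $6k+1$. The Freudenthal theorem lets us make this exchange for polyhedra of dimension $12k+1$ mapped into $Q$. Each application halves the dimension, and the errors $\rho_k,\rho_{2k},\rho_{4k},\dots$ sum to $O(\rho_k)$.
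\end{itemize}

\section{Low-dimensional models of convex hulls}\label{sec:models}

Fix a convex polytope $Q\subseteq\R^N$, with support function $\phi(v)=\max_{f\in Q}\ip fv$. The goal of this section is Proposition~\ref{prop:model}.

\subsection{Smoothing}

\begin{definition}
The polytope $Q$ is \emph{$(A,k)$-smoothable} if for every $\eta>0$ there is a $C^\infty$ convex function $F\colon\R^N\to\R$ such that $\phi\le F\le\phi+\eta$ and, at every point, $\nabla^2F=H+H'$, where $H$ is positive semidefinite with diagonal entries at most $A/\eta$ and $H'$ has rank at most $k$.
\end{definition}

\begin{lemma}\label{lem:smoothM}
If $Q$ is the convex hull of $M$ points of $[-1,1]^N$ and $1\le k\le M$ is an integer, then $Q$ is $(2\log(2M/k),k)$-smoothable.
\end{lemma}

\begin{proof}
Split the points into $k$ nonempty groups $C_1,\dots,C_k$ of size at most $2M/k$. Let $\beta=2\log(2M/k)/\eta$ and $\beta'=2\log(2k)/\eta$, and put
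\[
F_j(v)=\frac1\beta\ln\sum_{c\in C_j}e^{\beta\ip cv},
\qquad
F(v)=\frac1{\beta'}\ln\sum_{j=1}^ke^{\beta'F_j(v)}.
\]
Each of the two levels exceeds the corresponding maximum by at most $\eta/2$, so $\phi\le F\le\phi+\eta$. With probabilities $p_j$ proportional to $e^{\beta'F_j(v)}$, we have
\[
\nabla^2F=\sum_jp_j\nabla^2F_j+\beta'\operatorname{Cov}_{j\sim p}(\nabla F_j).
\]
Both terms are positive semidefinite, and the second has rank at most $k$. Each $\nabla^2F_j$ is $\beta$ times the covariance of a distribution on $[-1,1]^N$, so its diagonal entries are at most $\beta$.
\end{proof}

For Littlestone classes we use the optimal bound on sequential Rademacher complexity~\cite{ABDMNY}. It states that there is an absolute constant $K_0$ with the following property. If $\cC$ has Littlestone dimension $d$, the signs $\xi_1,\xi_2,\dots$ are independent and uniform, and each $x_t\in X$ is a function of $\xi_1,\dots,\xi_{t-1}$, then for every $T$,
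\begin{equation}\label{eq:rad}
\E\max_{c\in\cC}\sum_{t\le T}\xi_tc(x_t)\le K_0\sqrt{dT}.
\end{equation}
Turning a martingale inequality into a smooth function is an idea of Pisier~\cite{Pisier}.

\begin{lemma}\label{lem:smoothd}
If $\cC$ has Littlestone dimension $d\ge1$, then $\conv\cC$ is $(9K_0^2d,0)$-smoothable.
\end{lemma}

\begin{proof}
Take $s>0$ so small that $p=4K_0^2ds^2/\eta^2\le1/2$. Let $\tau$ be independent of the signs, with $\Pr[\tau=j]=p(1-p)^j$ for $j\ge0$. Define
\[
F_0(v)=\sup\E\,\phi\Bigl(v+s\sum_{t\le\tau}\xi_te_{x_t}\Bigr),
\]
where the supremum is over all sequences $(x_t)$ as above. The function $F_0$ is convex and $1$-Lipschitz for the $\ell_1$ norm. Jensen's inequality gives $F_0\ge\phi$. Subadditivity of $\phi$ and~\eqref{eq:rad} give $F_0\le\phi+sK_0\sqrt{d/p}=\phi+\eta/2$.

Choosing $x_1=x$ and conditioning on the first step shows that
\[
F_0(v)\ge p\,\phi(v)+(1-p)\,\frac{F_0(v+se_x)+F_0(v-se_x)}2.
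\]
Hence
\[
F_0(v+se_x)+F_0(v-se_x)-2F_0(v)\le\frac{2p}{1-p}\cdot\frac\eta2\le\frac{8K_0^2d}{\eta}\,s^2.
\]
Let $F(v)=\E F_0(v+g)$, where $g$ is a centered spherical Gaussian with $\E\norm g_1=\eta/2$. Then $F$ is smooth and convex, $\phi\le F\le\phi+\eta$, and $F$ obeys the same bound on second differences. Since $F_0$ is $1$-Lipschitz, the third derivatives of $F$ are bounded uniformly in $v$ and $s$. For small enough $s$, Taylor's theorem therefore gives $\partial_x^2F\le9K_0^2d/\eta$ everywhere.
\end{proof}

\subsection{Pushing a polyhedron off the hull}\label{sec:push}

Until the end of Lemma~\ref{lem:halve}, we assume that $1\le k\le N$ is an integer, that $Q$ is $(A,k)$-smoothable, and that $\eta>0$ satisfies
\begin{equation}\label{eq:eta}
\eta^2\ge\frac{120A\log(2N/k)}k.
\end{equation}
Let $F$ be the corresponding smoothing, and set $\rho=16\eta$.

We first smooth the $\ell_1$ sphere. Let $m=1+\lceil\log(N/k)\rceil\le2\log(2N/k)$. For $0\le j<m$, let $s_j=2^j/N$ and $b_j(t)=\sqrt{t^2+s_j^2}-s_j$. Define
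\[
b=b_0+\frac1m\sum_{j<m}b_j,\qquad B(v)=\sum_xb(v_x),\qquad S=\{v:B(v)=1\}.
\]
The function $B$ is smooth, convex and coercive, with minimum $B(0)=0$. Thus $S$ is a smooth $(N-1)$-sphere. We have $|t|-1/N\le b(t)\le2|t|$, and $0<tb'(t)\le2|t|$ for $t\ne0$. Every $v\in S$ therefore satisfies
\begin{equation}\label{eq:S}
\tfrac12\le\norm v_1\le2,\qquad0<\ip{\nabla B(v)}v\le4.
\end{equation}

Call a coordinate $x$ \emph{light} for $v\in S$ if $|v_x|\le1/k$. All but at most $2k$ coordinates are light. If $|t|\le1/k$, then $|t|\le s_{m-1}$. The least $s_j\ge|t|$ satisfies $s_j\le2|t|+1/N$ and $b_j''(t)=s_j^2(t^2+s_j^2)^{-3/2}\ge1/(3s_j)$. Consequently,
\begin{equation}\label{eq:light}
\sum_{x\text{ light}}\frac1{b''(v_x)}\le3m\,(2\norm v_1+1)\le15m.
\end{equation}

For $z\in\R^N$, define $G_z\colon S\to\R$ by $G_z(v)=F(v)-\ip zv$.

\begin{lemma}\label{lem:morse}
Let $z\in\R^N$, $t'>t\ge2\eta$ and $0\le j\le N-6k$. Every map from the boundary of a $j$-simplex into $\{G_z\le t\}$ extends to a map from the simplex into $\{G_z<t'\}$. For $j=0$ this means that the latter set is nonempty.
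\end{lemma}

\begin{proof}
Let $v$ be a critical point of $G_z$ with $G_z(v)\ge2\eta$, and write $\nabla F(v)-z=\theta\nabla B(v)$. By convexity,
\[
\theta\ip{\nabla B(v)}v=\ip{\nabla F(v)-z}v\ge G_z(v)-F(0)\ge\eta,
\]
so $\theta\ge\eta/4$ by~\eqref{eq:S}. The Hessian of $G_z$ at $v$ is the restriction of $H+H'-\theta\nabla^2B$ to the tangent space.

Suppose that this Hessian is positive semidefinite on a subspace $E$. Let $E'$ consist of the vectors of $E\cap\ker H'$ that are supported on light coordinates, so that $\dim E\le\dim E'+3k$. On $E'$ we have $u^{\mathsf T}Hu\ge\theta\sum_xb''(v_x)u_x^2$. Consider the positive semidefinite matrix with entries $H_{xx'}/(\theta\sqrt{b''(v_x)b''(v_{x'})})$, indexed by light coordinates. It has at least $\dim E'$ eigenvalues that are at least $1$. Taking its trace and using~\eqref{eq:light} and~\eqref{eq:eta},
\[
\dim E'\le\frac A\eta\cdot\frac4\eta\cdot15m\le k.
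\]
Thus the Hessian of $G_z$ at $v$ has at least $N-1-4k$ negative eigenvalues.

Choose a Morse function $\widetilde G$ on $S$ that is close to $G_z$ in the $C^2$ norm, with $|\widetilde G-G_z|<(t'-t)/3$. By compactness, if the approximation is close enough, every critical point of $\widetilde G$ in $\{G_z\ge t\}$ has index at least $N-1-4k>j$. Let $a$ be a regular value of $\widetilde G$ in the middle third of $(t,t')$, and let $S_a=\{\widetilde G\le a\}$. Then
\[
\{G_z\le t\}\subseteq S_a\subseteq\{G_z<t'\}.
\]
Up to homotopy, $S$ arises from $S_a$ by attaching one cell for each critical point above level $a$, of dimension equal to its index~\cite[\S3]{Milnor}. So the pair $(S,S_a)$ is $j$-connected. Since $j<N-1$, the given map extends over the simplex with values in $S$. This extension can be deformed into $S_a$ while fixing the boundary.
\end{proof}

\begin{proposition}\label{prop:push}
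For every polyhedron $Z\subseteq\R^N$ of dimension at most $N-6k$, there is a map $\psi\colon\R^N\to[-\rho,\rho]^N$ such that $z+\psi(z)\notin Q$ for all $z\in Z$.
\end{proposition}

\begin{proof}
Let $\kappa=\eta/(3N)$. Triangulate $Z$ so finely that $|G_z-G_{z'}|\le\kappa$ on $S$ whenever $z$ and $z'$ lie in a common simplex. We construct a map $v\colon Z\to S$ by induction on skeleta, so that
\[
G_z(v(z))\le2\eta+3(j+1)\kappa\qquad\text{on the $j$-skeleton.}
\]
Given a $j$-simplex $\sigma$, fix $z_0\in\sigma$. By induction, $v$ maps $\partial\sigma$ into $\{G_{z_0}\le2\eta+(3j+1)\kappa\}$. Lemma~\ref{lem:morse} extends it over $\sigma$ with values in $\{G_{z_0}<2\eta+(3j+2)\kappa\}$, which completes the step. In the end,
\[
\phi(v(z))\le F(v(z))\le\ip z{v(z)}+3\eta\qquad(z\in Z).
\]

For $z\in Z$, set $\psi_x(z)=\rho\,v_x(z)/\bigl(|v_x(z)|+\frac1{4N}\bigr)$. Then
\[
\ip{\psi(z)}{v(z)}\ge\rho\bigl(\norm{v(z)}_1-\tfrac14\bigr)\ge4\eta.
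\]
Hence $\ip{z+\psi(z)}{v(z)}>\phi(v(z))$, so $z+\psi(z)\notin Q$. Finally, extend $\psi$ to $\R^N$ by Tietze's theorem.
\end{proof}

\subsection{Halving the dimension}

We use the Freudenthal suspension theorem~\cite[Corollary 4.24]{Hatcher}: if $T$ is a $c$-connected CW complex, the suspension homomorphism $\pi_i(T)\to\pi_{i+1}(\Sigma T)$ is bijective for $i\le2c$ and surjective for $i=2c+1$. By iteration, the natural map $T\to\Omega^N\Sigma^NT$ is $(2c+1)$-connected. We need a version without a basepoint.

Let $I=[-1,1]^N$. For a nonempty polyhedron $T$, let $J(T)$ be the quotient of $T\times I$ that collapses $T\times\{u\}$ to a point for each $u\in\partial I$. We write $[t,u]$ for its points and regard $\partial I$ as a subset of $J(T)$. Let $Y(T)$ be the space of maps $I\to J(T)$ that restrict to the inclusion on $\partial I$, with the compact-open topology. We embed $T$ in $Y(T)$ by sending $t$ to the map $u\mapsto[t,u]$.

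\begin{lemma}\label{lem:freud}
If $T$ is $c$-connected, where $c\ge1$, then the pair $(Y(T),T)$ is $(2c+1)$-connected.
\end{lemma}

\begin{proof}
Fix a vertex $t_0$. Collapsing the contractible subcomplex $\{t_0\}\times I$ gives a homotopy equivalence
\[
J(T)\longrightarrow(T\times I)/(T\times\partial I\cup\{t_0\}\times I)=\Sigma^NT.
\]
Composition with it maps $Y(T)$ to $\Omega^N\Sigma^NT$. These spaces are fibers of the restriction fibrations $\operatorname{Map}(I,\cdot)\to\operatorname{Map}(\partial I,\cdot)$, and the induced maps of total spaces and of bases are homotopy equivalences. Hence $Y(T)\to\Omega^N\Sigma^NT$ is a weak equivalence. Its restriction to $T$ is the natural map.
\end{proof}

\begin{lemma}\label{lem:halve}
Suppose that $N\ge6k+2$. Let $P$ be a polyhedron of dimension at most $12k+1$, and let $R\colon P\to Q$ be a map. Then there are a polyhedron $P'$ of dimension at most $6k+1$ and maps $g\colon P\to P'$ and $R'\colon P'\to Q$ such that
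\[
\norm{R'(g(p))-R(p)}_\infty\le14\rho\qquad(p\in P).
\]
\end{lemma}

\begin{proof}
All distances in this proof are $\ell_\infty$ distances.

\emph{The grid.} Divide $\R^N$ into cubes with vertex set $\rho\Z^N$, and let $T$ be the $(6k+1)$-skeleton. Let $D$ be the set of points having at least $6k+2$ coordinates in $\rho(\Z+\frac12)$.

There is a map $r\colon\R^N\setminus D\to T$ that moves points by at most $\rho/2$. To define $r(z)$, let $d_x$ be the distance from $z_x$ to $\rho(\Z+\frac12)$, and let $d_*>0$ be the $(6k+2)$-th smallest of these distances. Move each $z_x$ away from its nearest point of $\rho(\Z+\frac12)$ until the distance is $\frac\rho2\min(1,d_x/d_*)$. This is continuous in $z$, and it puts all but at most $6k+1$ coordinates in $\rho\Z$.

Apply Proposition~\ref{prop:push} to the intersection of $D$ with a cube containing the closed $\rho$-neighborhood of $Q$. The resulting map $\psi$ satisfies
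\begin{equation}\label{eq:off}
z+\psi(z)\notin Q\qquad\text{for all }z\in D.
\end{equation}

Triangulate $P$ so that $R(\sigma)$ has diameter at most $\rho$ for each simplex $\sigma$. Take the smallest box of grid cubes containing the closed $5\rho$-neighborhood of $R(\sigma)$, and let $T_\sigma$ be its intersection with $T$. As the $(6k+1)$-skeleton of a contractible complex, $T_\sigma$ is $6k$-connected. Moreover, $T_\tau\subseteq T_\sigma$ when $\tau\subseteq\sigma$, and each point of $T_\sigma$ is within $7\rho$ of each point of $R(\sigma)$. Put $P'=\bigcup_\sigma T_\sigma$. We will construct $g$ with $g(\sigma)\subseteq T_\sigma$ for all $\sigma$.

\emph{A map into the spaces $Y(T_\sigma)$.} For $(p,u)\in P\times I$, let
\[
z=R(p)+4\rho u,\qquad w=4\rho u+\min(1,2-2\norm u_\infty)\,\psi(z).
\]
If $\norm u_\infty\ge1/2$, then $\norm w_\infty\ge\rho$. If $\norm u_\infty\le1/2$, then $w=z+\psi(z)-R(p)$, which by~\eqref{eq:off} is nonzero when $z\in D$. By compactness, there is $0<\rho'<\rho$ such that $\norm w_\infty>\rho'$ whenever $z\in D$. Define $\Gamma\colon P\times I\to J(P')$ by
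\[
\Gamma(p,u)=
\begin{cases}
\bigl[r(z),\,w/\max(\rho',\norm w_\infty)\bigr]&\text{if }z\notin D,\\
w/\norm w_\infty\in\partial I&\text{if }\norm w_\infty>\rho'.
\end{cases}
\]
The two conditions describe open sets covering $P\times I$, and the formulas agree on their intersection. So $\Gamma$ is continuous. For $u\in\partial I$ we have $w=4\rho u$, and hence $\Gamma(p,u)=u$. If $p\in\sigma$ and $z\notin D$, then $r(z)$ is within $5\rho$ of $R(p)$ and so lies in $T_\sigma$. We may therefore regard $\Gamma$ as a map $P\to Y(P')$ such that
\begin{equation}\label{eq:carried}
\Gamma(\sigma)\subseteq Y(T_\sigma)\qquad\text{for every simplex }\sigma.
\end{equation}

\emph{Desuspension.} We deform $\Gamma$, preserving~\eqref{eq:carried}, until $\Gamma(\sigma)\subseteq T_\sigma$ for all $\sigma$. Suppose this has been achieved in dimensions below $j$, where $0\le j\le12k+1$. For each $j$-simplex $\sigma$, the restriction of $\Gamma$ is a map of pairs
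\[
(\sigma,\partial\sigma)\longrightarrow(Y(T_\sigma),T_\sigma).
\]
The target pair is $(12k+1)$-connected by Lemma~\ref{lem:freud}. So this map can be deformed into $T_\sigma$, within $Y(T_\sigma)$ and fixing $\partial\sigma$. Extend these homotopies over the larger simplices $\sigma'$ in order of dimension, using a retraction of $\sigma'\times[0,1]$ onto $\sigma'\times\{0\}\cup\partial\sigma'\times[0,1]$. The extension over $\sigma'$ stays in $Y(T_{\sigma'})$ because the sets $T_\sigma$ are nested. This completes the induction, and we let $g$ be the final map. It satisfies $\norm{g(p)-R(p)}_\infty\le7\rho$.

\emph{Returning to $Q$.} Triangulate $P'$, send each vertex to a point of $Q$ within distance $7\rho$, and extend affinely. Since $Q$ is convex, this defines a map $R'\colon P'\to Q$, and it moves each point by at most $7\rho$.
\end{proof}

\begin{proposition}\label{prop:model}
Let $1\le k\le N$ be an integer and $A>0$. If $Q\subseteq\R^N$ is $(A,k)$-smoothable, then it has a $(6k+1,\delta)$-model with
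\[
\delta=10^4\sqrt{\frac{A\log(2N/k)}k}.
\]
\end{proposition}

\begin{proof}
Let $k_j=2^jk$, and let $q\ge0$ be the least index with $6k_q+1\ge N$. For $j<q$, the polytope is $(A,k_j)$-smoothable, and $\eta_j=\sqrt{120A\log(2N/k)/k_j}$ satisfies~\eqref{eq:eta} with $k_j$ in place of $k$.

Start from $P_q=Q$ and the identity map $R_q$. For $j=q-1,\dots,0$, we have $\dim P_{j+1}\le6k_{j+1}+1=12k_j+1$. Lemma~\ref{lem:halve} then gives a polyhedron $P_j$ of dimension at most $6k_j+1$, and maps $g_j\colon P_{j+1}\to P_j$ and $R_j\colon P_j\to Q$ such that $R_j\circ g_j$ is within $224\eta_j$ of $R_{j+1}$. The maps $\pi=g_0\circ\dots\circ g_{q-1}$ and $R=R_0$ form a model with error at most
\[
224\sum_{j<q}\eta_j\le\frac{224\sqrt{120}}{1-2^{-1/2}}\sqrt{\frac{A\log(2N/k)}k}\le\delta.\qedhere
\]
\end{proof}

From now on we write $\Lambda=\Lambda(M,N,\alpha)$. If $\Lambda<\min(M,N)$, its defining inequality is an equality:
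\begin{equation}\label{eq:Lambda}
\alpha^2\Lambda=\log\frac{2M}\Lambda\,\log\frac{2N}\Lambda\ge1.
\end{equation}

\begin{corollary}\label{cor:model}
The convex hull of $M$ points of $[-1,1]^N$ has an $(O(\Lambda),\alpha/4)$-model.
\end{corollary}

\begin{proof}
Let $k=\lceil32\cdot10^8\Lambda\rceil$. If $k>\min(M,N)$, the hull itself has dimension less than $k$. Otherwise~\eqref{eq:Lambda} holds, so $\log(2M/k)\log(2N/k)\le\alpha^2\Lambda$. Lemma~\ref{lem:smoothM} and Proposition~\ref{prop:model} give a model of dimension at most $6k+1$ and error at most $10^4\sqrt{2\alpha^2\Lambda/k}\le\alpha/4$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:proper}}\label{sec:proof}

\subsection{The upper bounds}

A model has additive error. We turn this into a multiplicative error by rounding at a threshold that stays away from $\pm1$.

\begin{lemma}\label{lem:round}
If $0<\alpha\le1$ and $\conv\cC$ has an $(n,\alpha/4)$-model, then $\LR_\alpha(\cC)\le n+8/\alpha$.
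\end{lemma}

\begin{proof}
Let $(P,\pi,R)$ be the model, and fix $\eps>0$. For $\mu\in\Delta$, let $f_\mu$ be the average of the concepts with weights proportional to $\max\bigl(0,\opt(\mu)+\eps/2-\loss_\mu(c)\bigr)$. This depends continuously on $\mu$, and $\loss_\mu(f_\mu)<\opt(\mu)+\eps/2$.

Let $m=\lceil3/\alpha\rceil\le4/\alpha$ and $g_\mu=R(\pi(f_\mu))$, so that $\norm{g_\mu-f_\mu}_\infty\le1/m$. Write $\ramp(s)=\min(1,\max(0,s))$. For each of the $2m-3$ integers $j$ with $|j|\le m-2$, define the continuous function
\[
e_j(\mu)=\E_{(x,y)\sim\mu}\ramp\bigl(2+y(j-mf_\mu(x))\bigr).
\]
If $\sign(g_\mu(x)-j/m)\ne y$, then $y(j-mg_\mu(x))\ge0$, so the ramp equals $1$. Hence
\[
\loss_\mu\bigl(\sign(g_\mu-j/m)\bigr)\le e_j(\mu).
\]
For fixed $(x,y)$, the arguments of the ramps are $s,s-1,\dots,s-(2m-4)$ in some order, where $s=m(1-yf_\mu(x))\ge0$. These ramps sum to at most $s$. Therefore
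\[
\min_je_j(\mu)\le\frac{2m}{2m-3}\loss_\mu(f_\mu)\le(1+\alpha)\loss_\mu(f_\mu)<(1+\alpha)\opt(\mu)+\eps.
\]

Now consider the map $\mu\mapsto\bigl(\pi(f_\mu),(e_j(\mu))_j\bigr)$ from $\Delta$ to $P\times[0,1]^{2m-3}$. On each fiber, $g_\mu$ and all the $e_j$ are constant. So each fiber lies in one of the open sets
\[
U_h=\{\mu:\loss_\mu(h)<(1+\alpha)\opt(\mu)+\eps\},\qquad h\in\{-1,1\}^X.
\]
Lemma~\ref{lem:fibers} gives $\LR_\alpha(\cC,\eps)\le n+2m-2$, for every $\eps>0$.
\end{proof}

We also have the trivial bound $\LR_\alpha(\cC)\le\min(M,2N)$. For the first term, cover $\Delta$ by the $M$ sets on which a given concept is optimal. For the second, apply Lemma~\ref{lem:fibers} to the identity map of $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $\Lambda=\min(M,N)$, use the trivial bound. Otherwise $\Lambda\ge1/\alpha$ by~\eqref{eq:Lambda}, so Corollary~\ref{cor:model} and Lemma~\ref{lem:round} give $\LR_\alpha(\cC)=O(\Lambda)$. Finally, $\alpha^2\Lambda\le\log(2M)\log(2N)\le4\log M\log N$.
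\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldim}]
Let $k=\lceil K_1\alpha^{-2}d\log(2+\alpha^2N/d)\rceil$ for a large absolute constant $K_1$. If $k>N$, use the trivial bound. Otherwise, since $2N/k\le\alpha^2N/d$, Lemma~\ref{lem:smoothd} and Proposition~\ref{prop:model} give a $(6k+1,\alpha/4)$-model of $\conv\cC$. Apply Lemma~\ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
The vector $\ell_\mu=(\E_{j\sim\mu}\ell(i,j))_{i\in[M]}$ lies in the convex hull of $N$ points of $[0,1]^M$. Since $\Lambda$ is symmetric in $M$ and $N$, this hull has an $(O(\Lambda),\alpha/4)$-model $(P,\pi,R)$. On the fiber of $\mu\mapsto\pi(\ell_\mu)$ over $p$, an index minimizing $R(p)_i$ has excess loss at most $\alpha/2$. Apply Lemma~\ref{lem:fibers} to the $M$ open sets on which a given index has excess loss less than $\alpha$.
\end{proof}

\subsection{The lower bound}

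For $v\in\R^X$ with $\norm v_1=1$, define $\mu_v\in\Delta$ by $\mu_v(x,y)=\max(0,yv_x)$. Then $\loss_{\mu_v}(h)=\frac12-\frac12\ip hv$. The next lemma is a form of the local Borsuk--Ulam theorem~\cite{CCMY}, with a proof along the lines of~\cite{BHHLTsign}.

\begin{lemma}\label{lem:BU}
Let $v$ be an odd map from $S^{n-1}$ to the $\ell_1$ unit sphere of $\R^X$. Consider a finite closed cover of $S^{n-1}$ in which each member has a hypothesis $h$ with $\loss_{\mu_{v(w)}}(h)<1/2$ for all its points $w$. This cover has multiplicity $L\ge n/2$.
\end{lemma}

\begin{proof}
No member contains a pair of antipodal points. By compactness, we can enlarge the members to open sets while keeping this property and the multiplicity. Let $(p_a)$ be a subordinate partition of unity. The vector $(p_a(w)-p_a(-w))_a$ is odd in $w$, never vanishes, and has at most $2L$ nonzero entries. Multiplying it by a Vandermonde matrix with $2L$ rows gives an odd map $S^{n-1}\to\R^{2L}\setminus\{0\}$. The Borsuk--Ulam theorem gives $2L\ge n$.
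\end{proof}

A \emph{Hanner space} $(\R^D,\norm\cdot)$ is built from copies of $\R$ by $\ell_1$-sums and $\ell_\infty$-sums. Let $\cV$ and $\cF$ be the vertex sets of its unit ball and of the dual ball. Under an $\ell_\infty$-sum, the numbers $|\cV|$ multiply and the numbers $|\cF|$ add. Under an $\ell_1$-sum, the reverse holds. By induction, $\ip zu\in\{-1,1\}$ for all $z\in\cF$ and $u\in\cV$, and the norm is a nondecreasing function of the absolute values of the coordinates.

\begin{lemma}\label{lem:hanner}
For real $a,b\ge1$ and $1\le t\le ab$, there is a Hanner space with $D\ge t/216$, $|\cF|\le t2^a$ and $|\cV|\le t2^b$.
\end{lemma}

\begin{proof}
By duality, we may assume $a\le b$. Starting from $\R$, repeatedly replace $E$ by $(E\oplus_\infty E)\oplus_1(E\oplus_\infty E)$. For each power of two $p$, this produces a space of dimension $p^2$ with $|\cV|,|\cF|\le8^p/4$.

Let $m=\min(a,\sqrt t)$, so that $t/m\le b$. Let $p$ be the largest power of two not exceeding $\max(1,m/3)$. Then $m/6<p\le m$ and $3p\le a+2$. Take the $\ell_\infty$-sum of $s=\max(1,\lfloor t/(3m^2)\rfloor)$ copies of the corresponding space. Its dimension is $sp^2\ge t/216$, and $|\cF|\le s8^p/4\le t2^a$. If $s=1$, then $3ps\le b+2$; otherwise $3ps\le t/m\le b$. In both cases $|\cV|\le2^{3ps}/4\le2^b$.
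\end{proof}

Part (a) of the next lemma is the construction of~\cite{Zsharp}. Part (b) gains a factor of order $r$ in dimension at the cost of a factor of order $\sqrt r$ in correlation.

\begin{lemma}\label{lem:sphere}
There is an absolute constant $K_2\in\mathbb N$ such that the following hold for every Hanner space of dimension $D$.
\begin{enumerate}
\item[(a)] Some class of at most $|\cF|$ concepts on $|\cV|$ points admits an odd map $v$ as in Lemma~\ref{lem:BU}, with $n=D$ and $\opt(\mu_{v(w)})=0$ for all $w$.
\item[(b)] For each integer $r\ge1$, some class of at most $K_2r|\cF|$ concepts on $r|\cV|$ points admits such a map with $n\ge Dr/2$ and $\opt(\mu_{v(w)})\le\frac12-\frac1{100\sqrt r}$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Send the barycenter of each proper face of the unit ball to the uniform distribution on the vertices of that face. Extend affinely over the barycentric subdivision of the boundary. This assigns to each unit vector $w$ a distribution $p(w)$ on $\cV$ with mean $w$, and $p_u(-w)=p_{-u}(w)$. Put $\lambda_u(w)=(p_u(w)-p_{-u}(w))/2$, and extend $\lambda$ to $\R^D$ by positive homogeneity. Then $\lambda$ is continuous and odd, with
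\[
\sum_{u\in\cV}\lambda_u(w)\,u=w,\qquad\norm{\lambda(w)}_1\le\norm w.
\]

(a) Take the concepts $c_z(u)=\ip zu$ on $\cV$, for $z\in\cF$. If $\norm w=1$, then $\max_z\ip{c_z}{\lambda(w)}=\norm w=1$. Hence $\norm{\lambda(w)}_1=1$ and $\mu_{\lambda(w)}$ is realizable.

(b) We need two auxiliary objects. The first is a list of $K_2r$ vectors $\theta_i\in\{-1,1\}^r$ such that
\begin{equation}\label{eq:signs}
\E_i|\ip{\theta_i}a|\ge\norm a_2/32\qquad\text{for all }a\in\R^r,
\end{equation}
where $i$ is uniform. Its existence is standard. By symmetry and the Paley--Zygmund inequality, each halfspace $\{\theta:\ip\theta a\ge\norm a_2/2\}$ contains at least a $3/32$ fraction of $\{-1,1\}^r$. Halfspaces have VC dimension $r+1$. By uniform convergence, some sample of size $K_2r$ therefore has at least a $1/16$ fraction in each of them.

The second object is an odd, positively homogeneous map $a\colon\R^m\to\R^r$, where $m=\lceil r/2\rceil$, such that
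\[
\norm{a(w)}_\infty\le\norm w_2,\qquad\norm{a(w)}_2\ge\sqrt{r/2}\,\norm w_2.
\]
To construct it, let $V$ be an $r\times m$ Vandermonde matrix. For $w\in S^{m-1}$, the vector $Vw$ has at least $r-m+1\ge r/2$ nonzero entries. By compactness, we can rescale $V$ so that at least this many entries always have absolute value at least $1$. Truncate the entries of $Vw$ to $[-1,1]$, and extend homogeneously.

Now take the concepts $c_{z,i}(u,l)=\ip zu\,\theta_i(l)$ on $\cV\times[r]$. For nonzero $w=(w_1,\dots,w_D)\in(\R^m)^D$, let $W$ be the $D\times r$ matrix with rows $a(w_j)$. Denote its columns by $W^1,\dots,W^r$, and set
\[
\tilde v=(\lambda(W^1),\dots,\lambda(W^r)),\qquad\omega=\bigl\lVert(\norm{w_j}_2)_{j\in[D]}\bigr\rVert>0.
\]
Monotonicity of the norm gives $\norm{W^l}\le\omega$, so $\norm{\tilde v}_1\le r\omega$. Also $\ip{c_{z,i}}{\tilde v}=\ip z{W\theta_i}$. By convexity and monotonicity of the norm, together with~\eqref{eq:signs},
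\[
\max_{z,i}\ip{c_{z,i}}{\tilde v}\ge\E_i\norm{W\theta_i}\ge\Bigl\lVert\bigl(\E_i|\ip{a(w_j)}{\theta_i}|\bigr)_{j\in[D]}\Bigr\rVert\ge\frac{\omega\sqrt r}{50}.
\]
Thus $v(w)=\tilde v/\norm{\tilde v}_1$ defines an odd map on $S^{Dm-1}$, and each $v(w)$ has inner product at least $1/(50\sqrt r)$ with some concept.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $k=\Lambda/(2K_2)$. We may assume $k\ge1$, since list sizes are at least $1$. Set
\[
a=\log\frac{2M}\Lambda,\quad b=\log\frac{2N}\Lambda,\quad
r=\max\bigl(1,\lfloor\min(k,(101\alpha)^{-2})\rfloor\bigr),\quad t=\min(k/r,ab).
\]
Then $a,b,t\ge1$ and $ab\ge\alpha^2\Lambda$. We claim that $tr=\Omega(\Lambda)$. If $k\le(101\alpha)^{-2}$, then $tr\ge r\ge k/2$. Otherwise $r\ge(101\alpha)^{-2}/2$, and $tr\ge\min(k,r\alpha^2\Lambda)=\Omega(\Lambda)$.

The space given by Lemma~\ref{lem:hanner} satisfies
\[
Dr=\Omega(\Lambda),\qquad K_2r|\cF|\le K_2k2^a=M,\qquad r|\cV|\le k2^b\le N.
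\]
If $r=1$, which includes the case $\alpha=1$, Lemmas~\ref{lem:sphere}(a) and~\ref{lem:BU} give a class with $\LR_\alpha(\cC)\ge\LR(\cC)\ge D/2$. If $r\ge2$, then $\alpha\le1/(101\sqrt r)$. On the distributions of Lemma~\ref{lem:sphere}(b), we then have
\[
(1+\alpha)\opt+\alpha/2\le\opt+\alpha<1/2.
\]
Lemma~\ref{lem:BU} gives $\LR_\alpha(\cC)\ge\LR_\alpha(\cC,\alpha/2)\ge Dr/4$.
\end{proof}

For $\alpha<1/2$, the same examples require lists of size $\Omega(\Lambda)$ under the additive guarantee $\opt+\alpha$, even for improper learners. Since $\Lambda(M,2N,\alpha)\le2\Lambda(M,N,\alpha)$, Theorem~\ref{thm:proper} is also optimal in this range.

\begin{proof}[Proof of~\eqref{eq:explicit}]
Take $\alpha=1$. Both $\Lambda$ and~\eqref{eq:explicit} are symmetric in $M$ and $N$, so assume $\log N\le M\le N$. With $a$ and $b$ as above, we have $1\le a\le b$ and $\Lambda=ab$. The equality is~\eqref{eq:Lambda} when $\Lambda<M$. When $\Lambda=M$, it follows from $\Lambda\le ab=b\le\log N\le M$.

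Now $b\le\log(2N)=b+\log(ab)\le3b$, so $b=\Theta(\log N)=\Theta(\log(2N/\log M))$. Finally, $a\le a+\log a=\log(2M/b)\le2a$, so $a=\Theta(\log(2M/\log N))$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABDMNY} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

\bibitem{BGHH} A.~Blondal, S.~Gao, H.~Hatami, and P.~Hatami. Stability and list-replicability for agnostic learners. In \emph{COLT}, 2025.

\bibitem{BHHLTpoly} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. A polylogarithmic bound for list replicability. arXiv preprint, October 2026.

\bibitem{BHHLTsign} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236, 2026.

\bibitem{CCMY} Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.

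\bibitem{CMY} Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem{DPVV} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem{FLM} T.~Figiel, J.~Lindenstrauss, and V.~D.~Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139:53--94, 1977.

\bibitem{FHMNV} Frick, Hosseini, Myzelev, Narnapatti, and Vasileuski. Preprint on a topological Figiel--Lindenstrauss--Milman inequality and triangulations of real projective space, 2026. Cited as described in~\cite{BHHLTpoly,Zsharp}.

\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{HM} M.~Hopkins and S.~Moran. The role of randomness in stability. In \emph{ICML}, 2025.

\bibitem{KW} J.~R.~Klein and B.~Williams. Homotopical intersection theory I. \emph{Geom. Topol.}, 11:939--977, 2007.

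\bibitem{Milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{Pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem{Zfirst} G.~Zhang. Preprint on a polylogarithmic bound for list replicability, 2026. Cited as described in~\cite{BHHLTpoly,Zsharp}.

\bibitem{Zsharp} G.~Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
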